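\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bbar}{\boldsymbol{\eta}}
\newcommand{\T}{^{\mathsf{T}}}

\title{\LARGE \bf
Proving Global Convergence of the Modified Augmented Lagrangian Method
Directly from its Multiplier Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We give a short proof of global convergence for the Modified Augmented
Lagrangian Method (MALM), which minimizes objectives with quadratic penalties
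of possibly inconsistent constraints. Neuenhofen and Kerrigan obtain their
theorem by lifting the problem and invoking the convergence theory of the
unmodified method. Our proof consists of one induction and one passage to the
limit. It needs neither second derivatives nor a small initial penalty
parameter. Convergence is meant in the sense of the theory that they invoke:
limit points of the iterates are critical. An example shows that the literal
wording of their theorem, convergence of the entire sequence to one point, is
false. We recover that wording under additional assumptions.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
This paper concerns the convergence of the modified augmented Lagrangian
method (MALM) on the \emph{quadratic penalty program}
\begin{align*}
\min_{\bx\in\cB}\ \Phi_\omega(\bx)&:=f(\bx)+\frac{1}{2\omega}\|c(\bx)\|^2\,,
\tag{QPP}\label{eqn:QPP}\\
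\cB&:=\{\bx\in\R^n \mid g(\bx)\geq\bO\}\,.
\end{align*}
The data are $f:\R^n\to\R$, $c:\R^n\to\R^m$, $g:\R^n\to\R^p$ and a fixed
number $\omega>0$. We assume no convexity of $f,c$, and $c(\bx)=\bO$ need not
have a solution. Norms are Euclidean, and $\nabla c,\nabla g$ are transposed
Jacobians. Except in Section~\ref{sec:nonlinear}, $g$ is affine:
$g_i(\bx)=\ba_i\T\bx-b_i$. Thus $\cB$ is closed and convex.

\subsubsection{Optimality Conditions}
A point $\bx\in\cB$ is \emph{critical} for~\eqref{eqn:QPP} if some
$\bbar\geq\bO$ satisfies
\begin{equation*}
\nabla\Phi_\omega(\bx)=\nabla g(\bx)\,\bbar\,,\qquad \bbar\T g(\bx)=0\,,
\tag{KKT}\label{eqn:KKT}
\end{equation*}
where $\nabla\Phi_\omega=\nabla f+\frac{1}{\omega}\nabla c\cdot c$.

\subsubsection{Variational Form}
For $\bx\in\cB$, criticality is well known to be equivalent to
\begin{equation*}
\nabla\Phi_\omega(\bx)\T(\by-\bx)\geq 0\qquad\forall\,\by\in\cB\,.
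\tag{VI}\label{eqn:VI}
\end{equation*}
Indeed, under~\eqref{eqn:KKT} the left side equals $\bbar\T g(\by)\geq0$. The
converse follows from Farkas' lemma \cite[Lemma~12.4]{NW}: if $\bv\T\bd\geq0$
for each $\bd$ with $\ba_i\T\bd\geq0$ $\forall i\in\cA$, then $\bv$ is a
non-negative combination of the $\ba_i$, $i\in\cA$. Take
$\cA=\{i\mid g_i(\bx)=0\}$ and $\bv=\nabla\Phi_\omega(\bx)$, and note that each
such $\bd$ has $\bx+t\bd\in\cB$ for small $t>0$.

\subsection{Motivation}\label{sec:motiv}
Problem~\eqref{eqn:QPP} results from integral penalty discretizations in
optimal control \cite{NKcdc,Thesis}. The main guarantee for MALM on this
problem is due to Neuenhofen and Kerrigan \cite[Thm~1]{NK}. They assume that
$g$ is affine and that the iterates stay in a bounded domain $\Omega$ on which
$c$ is bounded and $f,c$ are twice continuously differentiable. They conclude
that the iterates converge to a critical point when the initial penalty
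parameter $\rho_0$ is small enough.

Their proof adds $m$ auxiliary variables, identifies MALM with the augmented
Lagrangian method (ALM) on the enlarged problem, and checks the four
assumptions of a theorem of Conn, Gould, Sartenaer and Toint
\cite[Thm~4.6]{CGST}. The analysis proper thus takes place in \cite{CGST}. We
show that none of it is needed when $\omega>0$.

\subsection{Literature Review}

\subsubsection{Modified Augmented Lagrangian Method}
MALM was proposed for convex quadratic problems in \cite{Shariff}, for
nonlinear $f,c$ in \cite{N18,NKcdc}, and with inequality constraints in
\cite{NK}; see also \cite[Ch.~10]{Thesis}.

\subsubsection{Limit Points of ALM}
ALM originates from \cite{Hestenes,Powell}. Taking limits in the optimality
conditions of its sub-problems is a classical technique, usually applied under
the assumption that the multipliers are bounded \cite[Ch.~2]{Bertsekas}.
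Practical methods control the multipliers by conditional updates \cite{CGST}
or by safeguards; see \cite{BDM} for a recent account.

\subsubsection{Composite Problems}
The closest general result that we know is by De~Marchi and Orban
\cite[Thm~4.1]{DO}, for objectives $f+h\circ c$ with convex $h$. Its
sub-problems are those of MALM when $h=\frac{1}{2\omega}\|\cdot\|^2$. For a
vanishing penalty parameter it \emph{assumes} that the product of this
parameter and the multiplier vanishes. It then derives asymptotic stationarity
of limit points from an argument on proximal points. To reach~\eqref{eqn:KKT}
along this route, one must also verify that assumption and pass from
asymptotic to exact stationarity.

\subsubsection{Damped Multiplier Updates}
Perturbed ALMs \cite{HH,ENPT} shrink the multiplier by a fixed factor before
each update. El~Bourkhissi, Necoara, Patrinos and Tran-Dinh
\cite[Lemma~2]{ENPT} show that their multipliers are bounded when the
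constraint values are. The induction in our proof is the same observation with
a varying factor.

\subsection{Challenges}
The usual obstacle in analyzing ALM is the growth of the multipliers. The
lifting in \cite{NK} does not remove it. By \cite[eq.~(9)]{NK} the auxiliary
variable equals the updated multiplier, so boundedness of the lifted iterates
already amounts to a bound on the multipliers. We prove this bound first and
find that almost nothing then remains to be done.

A second issue is the word ``converges''. The result \cite[Thm~4.6]{CGST} is
about limit points, and so the proof in \cite{NK} can deliver no more than
criticality of limit points. Read as convergence of the entire sequence to a
single point, \cite[Thm~1]{NK} is false.

\subsection{Contributions}
We prove \cite[Thm~1]{NK} in the limit-point sense (Theorem~\ref{thm:glob}),
with only first derivatives and for every $\rho_0>0$. The ingredients have the
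precedents named above. Our contribution is to show that the update of MALM
alone supplies all that they require, so that no lifting, rank condition,
proximal argument or case distinction occurs.

We refute the literal reading by an example in one variable, and we give
conditions under which it does hold (Corollary~\ref{cor:whole}). The local
rate statement \cite[Thm~2]{NK} is a separate matter, which we neither use nor
reprove.

\subsection{Structure of the Paper}
Section~\ref{sec:alg} recalls the method, Section~\ref{sec:conv} contains the
proof, and Section~\ref{sec:ex} shows by examples what cannot be improved.

\section{The Algorithm of MALM}\label{sec:alg}

\subsection{Iteration}
We restate \cite[Alg.~1]{NK}. Choose $\blam_0\in\R^m$, $\rho_0>0$ and
$c_\rho\in(0,1)$. Iteration $k=1,2,\dots$ uses the penalty parameter
$\rho_k:=c_\rho^{k-1}\rho_0$ and has two steps.
\begin{enumerate}
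\item Compute $\bx_k$ by minimizing over $\cB$ the function
\begin{equation}
\Psi_k(\bx):=f(\bx)-\blam_{k-1}\T c(\bx)
+\frac{\|c(\bx)+\omega\blam_{k-1}\|^2}{2(\omega+\rho_k)}\,.
\label{eqn:Psi}
\end{equation}
\item Set
\begin{equation}
\blam_k:=\blam_{k-1}-\frac{c(\bx_k)+\omega\blam_{k-1}}{\omega+\rho_k}\,.
\label{eqn:update}
\end{equation}
\end{enumerate}
An implementation stops once
$\|c(\bx_k)+\omega\blam_k\|_\infty\leq\mathsf{tol}$. To speak of convergence
we let the iteration run indefinitely.

\subsection{Sub-Problems}
In \cite{NK} the sub-problems are solved exactly, by an arbitrary solver. We
only require $\bx_k\in\cB$ and
\begin{equation}
\nabla\Psi_k(\bx_k)\T(\by-\bx_k)\geq0\qquad\forall\,\by\in\cB\,.
\label{eqn:sub}
\end{equation}
This holds at every global minimizer, local minimizer or critical point of the
sub-problem. Differentiating~\eqref{eqn:Psi} and inserting~\eqref{eqn:update}
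gives
\begin{equation}
\nabla\Psi_k(\bx_k)=\nabla f(\bx_k)-\nabla c(\bx_k)\,\blam_k\,.
\label{eqn:grad}
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Global Convergence}
Below, a function is continuously differentiable on a set if it is so in a
neighborhood of each point of that set.

\begin{theorem}[Global Convergence]\label{thm:glob}
Let $\omega>0$ and let $g$ be affine. Suppose that the iterates $\bx_k$ lie in
a set $\Omega\subset\R^n$ on which $c$ is bounded and $f,c$ are continuously
differentiable. Then, for any $\rho_0>0$ and $\blam_0$, we have
$c(\bx_k)+\omega\blam_k\to\bO$, and every limit point of $\{\bx_k\}$ in
$\Omega$ is critical for~\eqref{eqn:QPP}. If $\Omega$ is compact, the distance
from $\bx_k$ to the set of critical points in $\Omega$ tends to zero.
\end{theorem}
\noindent\textit{Proof:}
Write the update~\eqref{eqn:update} as
\begin{equation}
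(\omega+\rho_k)\,\blam_k=\rho_k\,\blam_{k-1}-c(\bx_k)\,.
\label{eqn:key}
\end{equation}
Choose $M\geq\|\blam_0\|$ with $\|c\|\leq\omega M$ on $\Omega$. If
$\|\blam_{k-1}\|\leq M$, then the right side of~\eqref{eqn:key} has norm at
most $(\rho_k+\omega)M$. By induction, $\|\blam_k\|\leq M$ for all $k$.
Rearranging~\eqref{eqn:key} now gives
\begin{equation}
\|c(\bx_k)+\omega\blam_k\|=\rho_k\|\blam_{k-1}-\blam_k\|\leq 2M\rho_k\to0\,.
\label{eqn:res}
\end{equation}

Let $\bx_k\to\bx_\star\in\Omega$ along a subsequence. Then $\bx_\star\in\cB$.
Along this subsequence $\blam_k\to-c(\bx_\star)/\omega$ by~\eqref{eqn:res},
hence $\nabla\Psi_k(\bx_k)\to\nabla\Phi_\omega(\bx_\star)$ by~\eqref{eqn:grad}.
For each fixed $\by\in\cB$, the limit of~\eqref{eqn:sub} is
therefore~\eqref{eqn:VI} at $\bx_\star$. So $\bx_\star$ is critical.

If $\Omega$ is compact then every subsequence has a limit point in $\Omega$,
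which yields the last claim. \QED

\medskip
The hypotheses of \cite[Thm~1]{NK} imply those of Theorem~\ref{thm:glob}. The
set $\Omega$ need not be open, so any boundary point near which $f,c$ are
continuously differentiable may be added to it. In particular, when $f,c$ are
continuously differentiable on $\R^n$, any bounded $\Omega$ may be replaced by
its compact closure. Both applications in \cite{NK} use a compact $\Omega$.
Section~\ref{sec:kink} shows that smoothness at the limit point cannot be
omitted.

The bound~\eqref{eqn:res} also shows that the stopping test is met at the
latest when $2M\rho_0c_\rho^{k-1}\leq\mathsf{tol}$.

\subsection{Convergence of the Entire Sequence}

\begin{corollary}[Single Limit]\label{cor:whole}
In Theorem~\ref{thm:glob}, let $\Omega$ be compact and let one of the
following hold:
\begin{enumerate}
\item[(i)] $\Omega$ contains at most one critical point;
\item[(ii)] $\Omega$ contains finitely many critical points, and
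$\bx_k-\bx_{k-1}\to\bO$;
\item[(iii)] each $\bx_k$ minimizes $\Psi_k$ globally over $\cB$,
and~\eqref{eqn:QPP} has at most one global minimizer in $\Omega$.
\end{enumerate}
Then $\bx_k$ converges to a critical point $\bx_\star$, and
$\blam_k\to-c(\bx_\star)/\omega$.
\end{corollary}
\noindent\textit{Proof:}
By Theorem~\ref{thm:glob} it suffices to show that there is only one limit
point. Case~(i) is immediate.

Case~(ii) uses a standard argument going back to Ostrowski. Let $\delta>0$ be
such that distinct critical points in $\Omega$ are more than $3\delta$ apart.
Eventually each iterate is within $\delta$ of one of them and each step is
shorter than $\delta$. From then on this critical point cannot change.

In case~(iii), completing the square shows that $\Psi_k$ equals
\begin{equation*}
f(\bx)+\frac{\|c(\bx)-\rho_k\blam_{k-1}\|^2}{2(\omega+\rho_k)}
\end{equation*}
up to a term independent of $\bx$. Since $\rho_k\blam_{k-1}\to\bO$, the
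inequality $\Psi_k(\bx_k)\leq\Psi_k(\by)$ yields
$\Phi_\omega(\bx_\star)\leq\Phi_\omega(\by)$ for each limit point $\bx_\star$
and each $\by\in\cB$. So every limit point is the global minimizer. \QED

\subsection{Extensions}
The following two remarks are not needed for Theorem~\ref{thm:glob}.

\subsubsection{Conditional Updates}
The algorithm of \cite{CGST}, to which \cite{NK} appeals, may skip the update
of $\blam$ or of $\rho$. Our proof covers such rules as well. Denote the right
side of~\eqref{eqn:update} by $\tilde\blam_k$, and allow any $\rho_k>0$ and any
$\blam_k\in\{\blam_{k-1},\tilde\blam_k\}$. The induction bounds both $\blam_k$
and $\tilde\blam_k$ by $M$, so that
$r_k:=\|c(\bx_k)+\omega\tilde\blam_k\|\leq2M\rho_k$. A conditional rule either
drives $\rho_k$ to zero or eventually keeps $r_k$ below thresholds that tend
to zero. Either way $r_k\to0$, and the passage to the limit applies with
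$\tilde\blam_k$ in place of $\blam_k$.

\subsubsection{Nonlinear Inequalities}\label{sec:nonlinear}
This case is left open in \cite{NK}. Let $g$ be continuously differentiable,
and replace~\eqref{eqn:sub} by
\begin{equation*}
\nabla\Psi_k(\bx_k)=\nabla g(\bx_k)\,\bbar_k\,,\quad
\bbar_k\T g(\bx_k)=0\,,\quad \bbar_k\geq\bO\,.
\end{equation*}
Let $\bx_\star\in\Omega$ be a limit point that satisfies the
Mangasarian--Fromovitz condition: no non-zero $\bbar\geq\bO$ has
$\nabla g(\bx_\star)\bbar=\bO$ and $\bbar\T g(\bx_\star)=0$. Then $\bx_\star$
is critical, by the usual normalization argument. Indeed, our proof that
$\nabla\Psi_k(\bx_k)\to\nabla\Phi_\omega(\bx_\star)$ along the subsequence did
not involve $g$. If $\bbar_k$ were unbounded along it, then a limit point of
$\bbar_k/\|\bbar_k\|$, taken where $\|\bbar_k\|\to\infty$, would violate the
condition. Hence $\bbar_k$ has a limit point along the subsequence, and this
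limit point satisfies~\eqref{eqn:KKT} at $\bx_\star$.

\section{Examples}\label{sec:ex}
Both examples have $n=m=1$, $c(x)=x$, $\cB=[-2,2]$ and the initial guess
$x_0=\lambda_0=1$. All sub-problems are solved to global optimality.

\subsection{Double-Well Problem}

\subsubsection{Setting}
Let $\omega=1$, $f(x)=x^4/4-x^2$ and $\Omega=(-2,2)$, and take any
$\rho_0\in(0,1]$. Then $\Phi_\omega(x)=x^4/4-x^2/2$, whose critical points on
$\cB$ are $0$ and $\pm1$. With $\theta_k:=\rho_k/(1+\rho_k)\in(0,\frac12]$ we
have, up to a constant,
\begin{equation*}
\Psi_k(x)=\frac{x^4}{4}-(1+\theta_k)\frac{x^2}{2}-\theta_k\lambda_{k-1}x\,.
\end{equation*}

\subsubsection{The Iterates Alternate}
Suppose $0<\lambda_{k-1}\leq1$. For $x>0$ we have $\Psi_k(x)<\Psi_k(-x)$, and
\begin{equation}
\frac{\Psi_k'(x)}{x}=x^2-1-\theta_k\Big(1+\frac{\lambda_{k-1}}{x}\Big)
\label{eqn:well}
\end{equation}
is strictly increasing, negative at $1$ and positive at $\sqrt2$. Hence
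$\Psi_k$ has a unique global minimizer $x_k$, which lies in $(1,\sqrt2)$.
By~\eqref{eqn:grad}, $\lambda_k=x_k^3-2x_k\in(-1,0)$. The iteration is
symmetric under $(x,\lambda)\mapsto(-x,-\lambda)$, so induction gives
\begin{equation*}
1<(-1)^{k-1}x_k<\sqrt2\qquad\forall\,k\geq1\,.
\end{equation*}
All hypotheses of \cite[Thm~1]{NK} hold, yet $\{x_k\}$ diverges however small
$\rho_0$ is. By Theorem~\ref{thm:glob} its limit points are $\pm1$.

\subsubsection{A Fixed Penalty Parameter Does Not Suffice}
The same calculation applies when $\rho_k=\rho_0$ for all $k$. The root
of~\eqref{eqn:well} then satisfies $1+\theta_1<x_k^2<2$ for all $k$, so no
limit point is critical. Thus a small $\rho_0$ cannot take the place of
decreasing $\rho_k$.

\subsection{Limit on the Boundary}\label{sec:kink}
Let $f(x)=x^2/2+\max\{0,-x\}$, which is smooth on $\Omega=(0,2)$. Each
$\Psi_k$ is strictly convex, and \eqref{eqn:grad}, \eqref{eqn:key} give
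\begin{equation*}
x_k=\lambda_k=\frac{\rho_k}{1+\omega+\rho_k}\,\lambda_{k-1}\in\Omega\,.
\end{equation*}
The iterates tend to $0\notin\Omega$, where $f$ has a kink and~\eqref{eqn:KKT}
is undefined. Smoothness at the limit point is therefore an implicit
requirement of \cite[Thm~1]{NK}, too.

\section{Conclusions}
We proved that limit points of MALM are critical for~\eqref{eqn:QPP}. The
proof rests on the identity~\eqref{eqn:key}, which makes each multiplier a
weighted average of its predecessor and $-c(\bx_k)/\omega$. Averaging keeps
the multipliers bounded, and the weight on the predecessor vanishes with
$\rho_k$.

Convergence of the entire sequence fails without further assumptions, such as
those of Corollary~\ref{cor:whole}. Our counterexample uses a global
sub-problem solver. Future work could determine which warm-started local
solvers enforce a single limit.

\end{document}
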